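\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage[colorlinks=true,urlcolor=black,citecolor=blue]{hyperref}

\newcommand{\bP}{\mathbf{P}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ent}{\mathrm{Ent}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Admissible LLM watermarks and their e-processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unbiased watermark for a large language model (LLM) consists of a random key, a sampling scheme, and a detector that does not know the model. We study these three choices jointly. A design is admissible if no other design has at least its e-power for every model and more for some. We prove a complete class theorem for designs with finite e-power. For one token, a design that treats the tokens symmetrically is admissible if and only if its scheme is an optimal transport for the log e-value and the e-values of all tokens in the vocabulary add up to the vocabulary size. Without symmetry, a weighted version of this condition is necessary, and it is sufficient when all weights are positive. In online detection, a product of symmetric sequential e-values is admissible with some unbiased online scheme if and only if the same sum identity holds at every step. For vocabularies of at least three tokens, it follows that the Gumbel-max watermark is admissible with exactly one one-parameter family of symmetric e-values, whereas inverse transform sampling and tournament sampling are admissible with no nontrivial e-value of finite e-power.
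\end{abstract}

\section{Introduction}

Text written by a large language model (LLM) can be made recognizable by coupling the sampler to a secret random key. Several such watermarks leave the distribution of the text unchanged. They include the Gumbel-max watermark \citep{aar2023}, inverse transform sampling \citep{kuditipudi2024} and tournament sampling \citep{dathathri2024}. Detection is then a test of independence between the text and the key \citep{li2025}.

Concretely, the model supplies a next-token prediction (NTP) vector $\bP$, and a scheme uses $\bP$ and a key $\zeta$ to draw a token $W$ with distribution $\bP$. The detector sees $(W,\zeta)$ but not $\bP$, and it reports an e-value. The expected logarithm of this e-value, called the e-power, measures how fast evidence accumulates when the text is monitored online.

\citet{su2026} developed this approach and characterized the admissible and unbiased e-processes once a pivotal statistic has been fixed. They also posed the problem of maximizing the e-power over the scheme and the e-value together, and they left it open. Since $\bP$ is unknown, that problem has one objective for each $\bP$. To solve it is to find the designs that cannot be improved for all $\bP$ at once.

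Earlier work fixes either a part of the design or a single criterion. Detectors for a given scheme are studied by \citet{li2025}, \citet{luo2026} and \citet{ma2026}. \citet{tsur2025} and \citet{gloaguen2026} choose the scheme to maximize an expected score. \citet{huang2026} solve a minimax problem for the e-power near a known anchor distribution. For iid NTP vectors, \citet{gilani2026} express the capacity as an optimization problem, and \citet{lattimore2026} shows that the Gumbel-max watermark is nearly optimal when their law is symmetric. To our knowledge, the set of unimprovable designs has not been described, and it was not known which of the standard watermarks belong to it.

We describe this set by means of the vector $(E_1,\dots,E_K)$ of e-values that the $K$ tokens of the vocabulary would receive under the current key. The results below concern designs whose e-power is finite for every model.
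\begin{enumerate}
\item For one token, a symmetric design is admissible if and only if its scheme is an optimal transport for $\log E_W$ and $E_1+\dots+E_K=K$ almost surely. In general, $\sum_w r_wE_w=1$ for some probability vector $\br$ is necessary. With the transport scheme it is also sufficient if $\br$ is positive (Theorem \ref{th:class}).
\item For any e-value used with its transport scheme, we find the exact amount by which the e-power can be raised uniformly in $\bP$ (Theorem \ref{th:gain}). Every e-value satisfying the identity with a positive $\br$ is the unique optimum for an explicit prior on $\bP$ (Theorem \ref{th:bayes}).
\item A product of symmetric sequential e-values, which may adapt to the past in any way, is admissible with some unbiased online scheme if and only if the sum identity holds at every step. The competitors are all e-processes and all unbiased online schemes (Theorem \ref{th:online}).
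\item For $K\ge3$, the only symmetric e-values with which the Gumbel-max watermark is admissible are softmax functions of the whole key. Inverse transform and tournament sampling are admissible only with the constant e-value (Theorem \ref{th:schemes}). No nontrivial product of calibrated Gumbel-max pivots is admissible (Proposition \ref{prop:pivot}).
\end{enumerate}

The main step is a conservation law. Averaged against Gumbel noise, the convex conjugate of the e-power depends on the e-value only through the sum $\sum_w r_wE_w$. Once this sum is constant, a gain at one NTP vector forces a loss at another.

Several ingredients are borrowed. The use of optimal transport for a given watermark score is due to \citet{tsur2025}. The duality behind it and the log-sum formula are standard in discrete choice \citep{mcfadden1974,galichon2022}. Our improvement step uses the first-order condition for a log-optimal portfolio \citep[Section 16.2]{cover2006}. A random vector with a constant sum is a joint mix in the sense of \citet{wang2016}. A related Pareto problem, for independent signals about a common state under the Blackwell order, is studied by \citet{he2021}.

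Section \ref{sec:pre} sets up the problem. Section \ref{sec:one} treats one token and Section \ref{sec:online} treats online detection. Section \ref{sec:existing} applies the results to existing watermarks, and Section \ref{sec:conclude} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem setting and notation}

The vocabulary is $[K]=\{1,\dots,K\}$ with $K\ge2$. Let $\Delta_K$ be the probability simplex, $\be_1,\dots,\be_K$ its vertices, and $\Delta_K^+$ the set of its points with positive entries. The entropy of $\bP\in\Delta_K$ is $\ent(\bP)=-\sum_wP_w\log P_w$.

A \emph{design} $D=(\zeta,S,\bE)$ has three parts.
\begin{enumerate}[(a)]
\item The \emph{key} $\zeta$ is a random element of an arbitrary measurable space.
\item The \emph{scheme} $S$ assigns to each $\bP\in\Delta_K$ a measurable function $S^{\bP}(\zeta)\in\Delta_K$, the conditional distribution of the token $W$ given the key. It is unbiased: $\E[S^\bP(\zeta)]=\bP$.
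\item The \emph{e-value} $\bE=(E_1,\dots,E_K)$ is a function of $\zeta$ with values in $[0,\infty)^K$ and $\E[E_w]\le1$ for each $w$. The detector reports $E_W$.
\end{enumerate}
Condition (c) says exactly that $\E[E_W]\le 1$ whenever $W$ is independent of $\zeta$. Write $X_w=\log E_w$. The \emph{profile} of $D$ is its e-power as a function of the NTP vector,
$$
V_D(\bP)=\E\Big[\sum_w S^\bP_w(\zeta)X_w\Big]\in[-\infty,\log K],
$$
where $0\cdot(-\infty)=0$.

If $\bP$ were known, the problem would be easy. For a scheme that is deterministic given the key, take $E_w=1/P_w$ on the token selected at $\bP$ and $E_w=0$ elsewhere. This satisfies (c) and attains the upper bound $\ent(\bP)$ of \citet[Section 3.3]{su2026}. However, its e-power is $-\infty$ on a deterministic token unless $\bP$ is the corresponding vertex.

We call $\bE$ and $D$ \emph{regular} if each $X_w$ is integrable. Since $V_D(\be_w)=\E[X_w]$, this is the same as finiteness of $V_D$ on $\Delta_K$. We call them \emph{symmetric} if the law of $\bE$ is invariant under a transitive group of permutations of $[K]$. Exchangeable vectors are symmetric.

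A design $D'$, possibly with a different key, \emph{dominates} $D$ if $V_{D'}\ge V_D$ on $\Delta_K$. The design $D$ is \emph{admissible} if this implies $V_{D'}=V_D$. Any design that dominates a regular design is regular, so regularity is no restriction on the competitors.

\subsection{Transport schemes}

For a regular e-value $\bE$, let $V_\bE(\bP)$ be the supremum of $V_D(\bP)$ over all schemes. A \emph{transport scheme} for $\bE$ is one that attains $V_\bE(\bP)$ for every $\bP$. Define also
$$
m_\bE(\bu)=\E\Big[\max_w\,(X_w+u_w)\Big],\qquad \bu\in\R^K .
$$
This function is convex and Lipschitz. The next lemma collects standard facts from discrete choice in the form that we need.

\begin{lemma}\label{lem:ot}
Let $\bE$ be a regular e-value.
\begin{enumerate}[(i)]
\item A transport scheme exists, $V_\bE$ is concave, and
$$
m_\bE(\bu)=\max_{\bP\in\Delta_K}\{V_\bE(\bP)+\ip{\bP}{\bu}\},\qquad
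V_\bE(\bP)=\inf_{\bu\in\R^K}\{m_\bE(\bu)-\ip{\bP}{\bu}\}.
$$
\item A scheme attains $V_\bE(\bP)$ if and only if there are constants $u_w$ such that, almost surely, $W$ maximizes $X_w+u_w$ over the support of $\bP$.
\item The function $m_\bE$ determines the law of $\bE/\sum_wE_w$.
\end{enumerate}
\end{lemma}

\section{Admissible watermarks for one token}\label{sec:one}

\subsection{A conservation law}

For a regular e-value $\bE$, let
$$
\Phi_\bE(\br)=\E\big[\log\ip{\br}{\bE}\big],\qquad \br\in\Delta_K .
$$
The integrand lies between $\min_wX_w$ and $\max_wX_w$, so $\Phi_\bE$ is finite and continuous. It is also concave. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\Phi_\bE(\br)\le0,\quad\text{with equality if and only if $\ip{\br}{\bE}=1$ almost surely.}
\end{equation}
Let $\xi=(\xi_1,\dots,\xi_K)$ consist of iid standard Gumbel variables, centered to have mean $0$ and independent of the key.

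\begin{lemma}\label{lem:conserve}
For every regular e-value $\bE$ and every $\br\in\Delta_K^+$,
$$
\E\big[m_\bE(\log \br+\xi)\big]=\Phi_\bE(\br).
$$
\end{lemma}

The left side is strictly increasing in the profile $V_\bE$, and the right side is at most $0$. Thus a design with $\ip{\br}{\bE}=1$ has no room for improvement. Other e-values can be rebalanced, as follows.

\begin{lemma}\label{lem:rebalance}
Let $\bE$ be regular, and let $\br$ be either a point of $\Delta_K^+$ or a maximizer of $\Phi_\bE$. Define
\begin{equation}\label{eq:rebalance}
c_w=\E\left[\frac{E_w}{\ip{\br}{\bE}}\right],\qquad E^{\br}_w=\frac{E_w}{c_w\ip{\br}{\bE}} .
\end{equation}
\begin{enumerate}[(i)]
\item The vector $\bE^\br$ is a regular e-value with $\E[E^\br_w]=1$. Moreover, $\br'=(r_wc_w)_w$ belongs to $\Delta_K$ and $\ip{\br'}{\bE^\br}=1$.
\item For any scheme, replacing $\bE$ by $\bE^\br$ adds $-\Phi_\bE(\br)-\sum_wP_w\log c_w$ to the e-power at $\bP$.
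\item If $\br$ maximizes $\Phi_\bE$, then $c_w\le1$ for all $w$. If $\bE$ is symmetric, then the uniform vector is a maximizer, and for it $c_w=1$ for all $w$.
\end{enumerate}
\end{lemma}

The two lemmas give the exact size of the best uniform improvement.

\begin{theorem}\label{th:gain}
For every regular e-value $\bE$,
$$
\max_{D'}\ \inf_{\bP\in\Delta_K}\{V_{D'}(\bP)-V_\bE(\bP)\}=-\max_{\br\in\Delta_K}\Phi_\bE(\br),
$$
where $D'$ ranges over all designs, with arbitrary keys.
\end{theorem}

\subsection{The complete class}

A regular design is \emph{weakly balanced} if its scheme is a transport scheme, $\E[E_w]=1$ for all $w$, and
\begin{equation}\label{eq:balance}
\sum_w r_wE_w=1\quad\text{almost surely}
\end{equation}
for some $\br\in\Delta_K$. It is \emph{balanced} if $\br$ can be taken in $\Delta_K^+$. For positive $\br$, \eqref{eq:balance} already forces $\E[E_w]=1$. The following is our main result for one token.

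\begin{theorem}\label{th:class}
Let $D$ be a regular design.
\begin{enumerate}[(i)]
\item If $D$ is balanced, then it is admissible. Any design that dominates it has an e-value with the same law as $\bE$.
\item If $D$ is admissible, then it is weakly balanced. In any case $D$ is dominated by a weakly balanced design, and for each $\varepsilon>0$ there is a balanced design $D'$ with $V_{D'}\ge V_D-\varepsilon$.
\item If $D$ is symmetric, then it is admissible if and only if its scheme is a transport scheme and
$$
E_1+\dots+E_K=K\quad\text{almost surely.}
$$
In any case a symmetric $D$ is dominated by the admissible design that uses the e-value $K\bE/\sum_wE_w$ with a transport scheme.
\end{enumerate}
\end{theorem}

Balanced designs have a simple description. Let the key be any random probability vector $\mathbf q$ whose entries have integrable logarithms. The generator outputs a token that maximizes $a_wq_w$, with the constants $a_w$ and the tie-breaking chosen to make the output unbiased. The detector reports $q_W/r_W$, where $\br=\E[\mathbf q]$. Every such design is balanced, and every balanced e-value arises in this way from $q_w=r_wE_w$. By part (i), if two balanced designs have e-values with different laws, then each is strictly better than the other at some NTP vector.

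For example, take a uniformly random green list of a fixed size $k$. Give the e-value $a$ to green tokens and $b$ to the others, where $a,b>0$ and $ka+(K-k)b=K$. With its transport scheme, this design is admissible. If instead the tokens are colored independently, each color having positive probability, and $a\ne b$, then no scheme makes the design admissible.

\begin{remark}\label{rem:boundary}
A weakly balanced design need not be admissible. Let $K=3$ and $E_1=1$, and let $E_2=E_3$ be nonconstant with mean $1$ and an integrable logarithm. Then \eqref{eq:balance} holds with $\br=\be_1$. Replacing $E_3$ by an independent copy makes $\max_w(X_w+u_w)$ stochastically larger for each $\bu$. By parts (i) and (iii) of Lemma \ref{lem:ot}, this is a strict improvement.
\end{remark}

\begin{remark}
A token that a human writes independently of the key has e-power $\sum_w R_wV_D(\be_w)$, where $\mathbf R$ is its distribution. Hence domination persists when such tokens are mixed into the text. Also, $[K]$ can be replaced by the set of all texts of a fixed length. Theorem \ref{th:class} then covers schemes with unlimited lookahead.
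\end{remark}

\subsection{Optimal designs under a prior}

A common way to deal with the unknown $\bP$ is to average over a prior $\Pi$ on $\Delta_K$. We say that a regular e-value is \emph{optimal for $\Pi$} if it maximizes $\int V_\bE\,\d\Pi$ among regular e-values with arbitrary keys.

\begin{theorem}\label{th:bayes}
Let $\bE$ be a regular e-value and $\br\in\Delta_K^+$. Then $\bE$ is optimal for some prior with mean $\br$ if and only if \eqref{eq:balance} holds. In that case one such prior is the law of the random vector with entries
\begin{equation}\label{eq:prior}
P_w=\p\Big(w=\argmax_v\{\log(r_vE_v)+\xi_v\}\ \Big|\ \xi\Big),
\end{equation}
and every e-value that is optimal for this prior has the same law as $\bE$.
\end{theorem}

So the balanced e-values are exactly the solutions of the averaged problem for priors under which every token can occur. No symmetry is needed for this statement.

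\section{Admissible e-processes}\label{sec:online}

\subsection{Online designs}

Let the keys $\zeta_1,\zeta_2,\dots$ be iid uniform on $[0,1]^K$, and let $H_t=(W_1,\zeta_1,\dots,W_t,\zeta_t)$ be the history. Under the null hypothesis, $\zeta_t$ is independent of $(H_{t-1},W_t)$ for each $t$, and the text is otherwise arbitrary. An \emph{e-process} is a sequence of nonnegative measurable functions $M_t$ of $H_t$, with $M_0=1$, such that $\E[M_\tau]\le1$ for every null distribution and every bounded stopping time $\tau$.

A \emph{language model} $L$ assigns an NTP vector $\bP_x$ to each finite string $x$. No stationarity or mixing is assumed. We write $L(x)$ for the probability that its text begins with $x$. An \emph{online scheme} draws $W_t$ from a distribution determined by $H_{t-1}$, $\zeta_t$ and the $t$ NTP vectors met so far. It is \emph{unbiased} if, for every $L$, the text has the distribution prescribed by $L$. This includes the schemes of \citet{su2026}, which are unbiased even conditionally on the earlier keys.

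An \emph{online design} is a pair $(S,M)$ of an unbiased online scheme and an e-process. Its e-power at time $t$ is
$$
g_t(L)=\E[\log M_t]\in[-\infty,t\log K],
$$
where the text is generated by $L$ and $S$. A design with e-powers $g'_t$ \emph{dominates} $(S,M)$ if $g'_t(L)\ge g_t(L)$ for all $t$ and $L$. The design $(S,M)$ is \emph{admissible} if this implies equality for all $t$ and $L$. The e-process $M$ is \emph{regular} if $\log M_t$ is integrable over the keys for every fixed text. This is equivalent to finiteness of all $g_t(L)$. Below, ``almost everywhere'' means for every text and almost all keys.

A \emph{product of sequential e-values} is a process
\begin{equation}\label{eq:product}
M_t=\prod_{s=1}^tE_{s,W_s},
\end{equation}
where $\bE_s=(E_{s,w})_w$ is a nonnegative function of $(H_{s-1},\zeta_s)$ with $\int E_{s,w}\,\d\zeta_s\le1$ for each $w$. It is a supermartingale under every null distribution, and hence an e-process. Its factors are \emph{symmetric} if $\bE_s$ is a symmetric e-value for each fixed $H_{s-1}$.

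\subsection{The characterization}

The online form of the balance condition is that, for all $t$ and $w$,
\begin{equation}\label{eq:onlinebalance}
\int E_{t,w}\,\d\zeta_t=1\quad\text{and}\quad\ip{\br_t}{\bE_t}=1\qquad\text{almost everywhere.}
\end{equation}

\begin{theorem}\label{th:online}
Let $M$ be a regular e-process.
\begin{enumerate}[(i)]
\item Suppose that \eqref{eq:product} and \eqref{eq:onlinebalance} hold, with $\br_t\in\Delta_K^+$ determined by $W_1,\dots,W_{t-1}$. Then there is an unbiased online scheme $S$ such that $(S,M)$ is admissible. Moreover, the e-powers $g'_t$ of any online design satisfy the following.
\begin{enumerate}[(a)]
\item For each fixed $T$, if $g'_T(L)\ge g_T(L)$ for all $L$, then $g'_T(L)=g_T(L)$ for all $L$.
\item There is a language model $L$ with $g'_t(L)\le g_t(L)$ for all $t$.
\end{enumerate}
\item If $(S,M)$ is admissible for some $S$, then \eqref{eq:product} and \eqref{eq:onlinebalance} hold almost everywhere, with some $\br_t\in\Delta_K$ determined by $H_{t-1}$.
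\item Suppose that $M$ is a product of sequential e-values with symmetric factors. Then $(S,M)$ is admissible for some $S$ if and only if
$$
E_{t,1}+\dots+E_{t,K}=K\quad\text{almost everywhere, for all $t$.}
$$
\item Suppose that $(S,M)$ applies the same one-token design $D$ at every step. Then $(S,M)$ is admissible if and only if $D$ is admissible.
\end{enumerate}
\end{theorem}

The condition in (iii) says that $M$ is a martingale in two ways. For each fixed text it is a martingale over the random keys, which gives validity. For almost every fixed key sequence it is a martingale over uniformly random text, which gives admissibility.

The scheme in (i) is myopic. At each step it solves the transport problem for $\bE_t$ under the conditional law of all the keys given the text so far. If $\bE_t$ does not depend on the earlier keys, this is the one-token transport scheme, and it can be taken to be unbiased conditionally on those keys.

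\section{Consequences for existing watermarks}\label{sec:existing}

\subsection{Three standard schemes}

The \emph{Gumbel-max} scheme has a key $(U_1,\dots,U_K)$ of iid standard uniform variables. With $G_w=-\log(-\log U_w)$, it outputs $W=\argmax_w(G_w+\log P_w)$. The \emph{inverse transform} scheme has a key consisting of a standard uniform $U$ and an independent uniform ordering of the tokens. It lays intervals of lengths $P_w$ on $[0,1]$ in that order, and outputs the token whose interval contains $U$. The \emph{tournament} scheme draws a fixed finite number of iid candidates from $\bP$, independently of the key, and uses the key to select one of them.

\begin{theorem}\label{th:schemes}
Let $K\ge3$, and let $\bE$ be a regular e-value for the key of the scheme in question.
\begin{enumerate}[(i)]
\item Suppose that $\bE$ is symmetric. The Gumbel-max scheme is admissible with $\bE$ if and only if, for some $\theta\ge0$,
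\begin{equation}\label{eq:softmax}
E_w=\frac{K\exp(\theta G_w)}{\sum_v\exp(\theta G_v)}\qquad\text{almost surely, for all $w$.}
\end{equation}
\item The inverse transform scheme and the tournament scheme are admissible with $\bE$ if and only if $E_w=1$ almost surely for all $w$.
\end{enumerate}
\end{theorem}

The score $G_W$ was used for detection by \citet{fu2024}, and its mean is $\ent(\bP)$ plus Euler's constant. Hence the profile of \eqref{eq:softmax} is $\theta\,\ent(\bP)$ minus a constant. Theorem \ref{th:schemes} says that no other symmetric detector makes full use of the Gumbel-max scheme.

\subsection{Calibrated pivots}

The usual Gumbel-max pivot is $Y=U_W$. A \emph{calibrator} is a decreasing function $f\ge0$ on $[0,1]$ with integral $1$. \citet[Theorem 2]{su2026} show that the admissible and unbiased e-processes in the filtration of the pivots are the products $\prod_sf_s(1-Y_s)$ with predictable calibrators $f_s$. Their notion of admissibility compares processes pointwise within that filtration. The conclusion changes when the whole key and the scheme are available and e-powers are compared.

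\begin{proposition}\label{prop:pivot}
Let $K\ge2$ and use the Gumbel-max key.
\begin{enumerate}[(i)]
\item Let $M_t=\prod_{s\le t}f_s(1-Y_s)$ be regular, with predictable calibrators $f_s$, and suppose that $M$ is not almost everywhere equal to $1$. Then no scheme makes $M$ admissible. Under any unbiased online scheme, it is strictly dominated by
$$
\widetilde M_t=\prod_{s=1}^t\frac{f_s(1-Y_s)}{K^{-1}\sum_wf_s(1-U_{s,w})}.
$$
\item Let $f$ be a calibrator that is not almost everywhere constant, has an integrable logarithm, and is either bounded or bounded away from $0$. Let $E_w=f(1-U_w)$. The Gumbel-max scheme attains $V_\bE(\bP)$ if and only if $\bP$ is uniform on its support.
\end{enumerate}
\end{proposition}

Part (ii) covers every mixture $1-\lambda+\lambda f$ with $\lambda\in(0,1)$ and $f$ nonconstant. For such a detector, changing only the sampler never lowers the e-power. It strictly raises the e-power whenever two possible tokens have different probabilities.

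The gain in (i) is small for a large vocabulary. If $f\ge a>0$, then the inequality $-\log y\le(1-y)+(1-y)^2/y$ bounds it by $\mathrm{Var}(f(U_1))/(aK)$ per token. The gain from changing the sampler does not vanish with $K$. To see this, consider the class $\Delta_K^\delta=\{\bP\in\Delta_K:\max_wP_w\le1-\delta\}$ used by \citet{li2025} and \citet{su2026}.

\begin{proposition}\label{prop:example}
Let $K\ge2$ and $\delta\in(0,1/2]$, and use the Gumbel-max key. There is a calibrator whose transport scheme has e-power at least
$$
\delta^2\log\delta+(1-\delta^2)\log(1+\delta)=(1+o(1))\,\delta
$$
on all of $\Delta_K^\delta$. Under the Gumbel-max scheme, every e-value that is a function of $Y$ has worst-case e-power on $\Delta_K^\delta$ at most
$$
\big(\pi^2/12+2\log2-2+o(1)\big)\,\delta .
$$
Here $o(1)$ refers to $\delta\to0$ and does not depend on $K$.
\end{proposition}

The ratio of these two bounds tends to about $4.79$, although both designs use the same key and the same pivot.

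\section{Conclusion}\label{sec:conclude}

For symmetric designs with finite e-power, the joint choice of a one-token scheme and an e-value has a complete answer. The e-values of the tokens must form a joint mix, and the sampler must solve the associated transport problem. The same identity determines which products of symmetric sequential e-values can be used in an admissible online design.

Two cases are not fully classified. For asymmetric designs whose weights $\br$ lie on the boundary of the simplex, or depend on earlier keys, we have only necessary conditions. For an e-process that adapts to earlier keys, we construct one admissible scheme but do not list all of them. Our criterion is also e-power alone. A scheme that is inadmissible here may be preferred for its speed or for the diversity of its outputs under a fixed key, and a transport scheme generally requires a convex optimization at each token. Complete class theorems that account for these costs are a natural next question.

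\newpage
\begin{center}
{\bf\large Appendix: Proofs}
\end{center}

\begin{proof}[Proof of Lemma \ref{lem:ot}]
(i) Write $\mathbf X=(X_1,\dots,X_K)$. The measurable functions $s(\zeta)$ with values in $\Delta_K$ form a convex and weak-$*$ compact subset of $(L^\infty)^K$. Since $\mathbf X$ is integrable, the linear map $s\mapsto(\E[s],\E[\ip{s}{\mathbf X}])$ is weak-$*$ continuous. Its image is therefore a compact convex subset of $\R^{K+1}$, and $V_\bE$ is the upper boundary of this set. Hence $V_\bE$ is concave and upper semicontinuous, and the supremum defining it is attained. Maximizing $\E[\ip{s}{\mathbf X+\bu}]$ over all $s$ gives the first formula. The second follows by the Fenchel--Moreau theorem.

(ii) Let $A$ be the support of $\bP$. Any $s$ with mean $\bP$ vanishes outside $A$ almost surely. For all $\bu$, it satisfies
\begin{equation}\label{eq:weakdual}
\E[\ip{s}{\mathbf X}]+\ip{\bP}{\bu}\le\E\Big[\max_{w\in A}(X_w+u_w)\Big],
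\end{equation}
with equality if and only if $s$ is almost surely supported on the maximizers. This proves sufficiency. The point $\bP$ is in the relative interior of the face spanned by $A$, so the restriction of $V_\bE$ to that face has a supergradient $-\bu$ at $\bP$. By (i), applied to the vocabulary $A$, the right side of \eqref{eq:weakdual} equals $V_\bE(\bP)+\ip{\bP}{\bu}$ for this $\bu$. This proves necessity.

(iii) By dominated convergence, the left derivative of $m_\bE$ in $u_1$ is
$$
\p(X_v-X_1<u_1-u_v\text{ for all }v\ne1).
$$
These probabilities determine the law of $(X_v-X_1)_v$, and hence that of $\bE/\sum_wE_w$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:conserve}]
For positive constants $a_1,\dots,a_K$, multiplying the distribution functions shows that $\max_w(\log a_w+\xi_w)$ has the same law as $\log\sum_wa_w+\xi_1$. Its mean is thus $\log\sum_wa_w$. Apply this conditionally on the key with $a_w=r_wE_w$, and use Fubini's theorem.
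\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rebalance}]
We start with (iii). Let $\br$ be a maximizer and $Z=E_w/\ip{\br}{\bE}$. For $0<\varepsilon\le1/2$,
$$
0\ge\frac{\Phi_\bE((1-\varepsilon)\br+\varepsilon\be_w)-\Phi_\bE(\br)}{\varepsilon}
=\E\left[\frac{\log(1+\varepsilon(Z-1))}{\varepsilon}\right].
$$
The integrand is at least $-2\log2$, and it increases to $Z-1$ as $\varepsilon\downarrow0$. Monotone convergence gives $c_w\le1$. If $\bE$ is symmetric, then the concave function $\Phi_\bE$ is invariant under a transitive group. The average of a maximizer over the group is then a maximizer, and it is the uniform vector. For this vector the $c_w$ are equal and $\sum_wr_wc_w=1$, so $c_w=1$.

For (i), note that $c_w>0$ by regularity. Also $c_w<\infty$, by (iii) for a maximizer and by $c_w\le1/r_w$ for positive $\br$. We have
$$
\log E^\br_w=X_w-\log\ip{\br}{\bE}-\log c_w,
$$
and the right side is integrable. The remaining identities in (i) follow from \eqref{eq:rebalance}. For (ii), evaluate the last display at $w=W$ and take expectations. The middle term does not depend on $W$, and $W$ has distribution $\bP$.
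\end{proof}

\begin{proof}[Proof of Theorem \ref{th:gain}]
Let $\br$ maximize $\Phi_\bE$. By Lemma \ref{lem:rebalance}, the e-value $\bE^\br$, used with a transport scheme for $\bE$, has profile at least $V_\bE-\Phi_\bE(\br)$.

Conversely, suppose that $V_{D'}\ge V_\bE+c$ for some real $c$. The e-value $\bE'$ of $D'$ is then regular and $V_{\bE'}\ge V_\bE+c$. Hence $m_{\bE'}\ge m_\bE+c$ by Lemma \ref{lem:ot}. Lemma \ref{lem:conserve} and \eqref{eq:jensen} give
$$
0\ge\Phi_{\bE'}(\br)\ge\Phi_\bE(\br)+c\qquad\text{for all }\br\in\Delta_K^+ .
$$
Since $\Phi_\bE$ is continuous, $c\le-\max\Phi_\bE$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:class}]
(i) Let \eqref{eq:balance} hold with $\br\in\Delta_K^+$, and let $D'$ dominate $D$. Then $V_{\bE'}\ge V_{D'}\ge V_D=V_\bE$, so $m_{\bE'}\ge m_\bE$. By Lemma \ref{lem:conserve},
$$
0\le\E\big[(m_{\bE'}-m_\bE)(\log\br+\xi)\big]=\Phi_{\bE'}(\br)\le0 .
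$$
The vector $\xi$ has a positive density and both functions are continuous. Hence $m_{\bE'}=m_\bE$. Lemma \ref{lem:ot} gives $V_{\bE'}=V_\bE$, and so $V_{D'}=V_D$. It also shows that $\bE'/\sum_wE'_w$ and $\bE/\sum_wE_w$ have the same law. By \eqref{eq:jensen}, $\ip{\br}{\bE'}=1$ almost surely. Each of $\bE$ and $\bE'$ is therefore recovered from its normalized version by the same map $\mathbf q\mapsto\mathbf q/\ip{\br}{\mathbf q}$. Thus they have the same law.

(ii) Let $\br$ maximize $\Phi_\bE$. The e-value $\bE^\br$ with a transport scheme is weakly balanced. By Lemma \ref{lem:rebalance}, its profile exceeds $V_D(\bP)$ by
$$
\{V_\bE(\bP)-V_D(\bP)\}-\Phi_\bE(\br)-\sum_wP_w\log c_w ,
$$
which is a sum of three nonnegative terms. If $D$ is admissible, all three vanish for all $\bP$. The first then says that the scheme is a transport scheme. The second gives $\ip{\br}{\bE}=1$, and the third gives $\E[E_w]=c_w=1$.

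For the last claim, let $\br_\eta=(1-\eta)\br+\eta(1/K,\dots,1/K)$ with $\eta\in(0,1)$. Since $\ip{\br_\eta}{\bE}\ge(1-\eta)\ip{\br}{\bE}$, the constants in \eqref{eq:rebalance} for $\br_\eta$ are at most $1/(1-\eta)$. The e-value $\bE^{\br_\eta}$ with a transport scheme is balanced, and its profile is at least $V_D+\log(1-\eta)$. Take $\eta$ small.

(iii) By Lemma \ref{lem:rebalance}, we may take $\br$ uniform in the proof of (ii), and then $\bE^\br=K\bE/\sum_wE_w$. This gives necessity and the domination claim. Sufficiency, and the admissibility of the dominating design, follow from (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:bayes}]
Suppose that $\bE$ is optimal for a prior with mean $\br$. By Lemma \ref{lem:rebalance}, passing to $\bE^\br$ changes the average e-power by $-\Phi_\bE(\br)-\sum_wr_w\log c_w$. Since $\sum_wr_wc_w=1$, Jensen's inequality shows that this change is at least $-\Phi_\bE(\br)$. Optimality and \eqref{eq:jensen} yield \eqref{eq:balance}.

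Conversely, assume \eqref{eq:balance}. By Fubini's theorem, for almost every $\bu$ the maximizer of $X_w+u_w$ is almost surely unique. Let $\bP(\bu)$ be its distribution. Then $\bP(\bu)=\nabla m_\bE(\bu)$ and
$$
V_\bE(\bP(\bu))+\ip{\bP(\bu)}{\bu}=m_\bE(\bu).
$$
Let $\Pi$ be the law of $\bP(\log\br+\xi)$, which is the vector in \eqref{eq:prior}. Given the key, the maximizer in \eqref{eq:prior} equals $w$ with probability $r_wE_w/\ip{\br}{\bE}=r_wE_w$. Hence $\Pi$ has mean $\br$.

For any regular $\bE'$, Lemma \ref{lem:ot} gives
\begin{equation}\label{eq:fenchel}
V_{\bE'}(\bP(\bu))+\ip{\bP(\bu)}{\bu}\le m_{\bE'}(\bu).
\end{equation}
Subtract the preceding identity, put $\bu=\log\br+\xi$, and use Lemma \ref{lem:conserve}. This gives
$$
\int(V_{\bE'}-V_\bE)\,\d\Pi\le\Phi_{\bE'}(\br)\le0,
$$
so $\bE$ is optimal for $\Pi$.

If $\bE'$ is also optimal, then $\Phi_{\bE'}(\br)=0$ and \eqref{eq:fenchel} is an equality for almost every $\bu$. The latter means that $\nabla m_\bE(\bu)$ is a subgradient of $m_{\bE'}$ at $\bu$. The two Lipschitz functions thus have the same gradient almost everywhere, so they differ by a constant. That constant is $0$ by Lemma \ref{lem:conserve}. As in the proof of Theorem \ref{th:class}(i), $\bE'$ and $\bE$ have the same law.
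\end{proof}

\begin{proof}[Proof of Theorem \ref{th:online}]
We use two facts throughout. First, under any null distribution, and under any model and online scheme,
$$
\p\big((W_1,\dots,W_t)=x,\ (\zeta_1,\dots,\zeta_t)\in B\big)\le\mathrm{Leb}(B).
$$
Equality holds for a deterministic model that writes $x$, used with an unbiased scheme. So statements that hold almost everywhere hold almost surely in all these cases. Second, $\zeta_t$ is independent of $H_{t-1}$ in all these cases.

\emph{Step 1: Every e-process is bounded by a product of sequential e-values.}
This is a Snell envelope argument, as in \citet{ramdas2022}. For an e-process $M'$ and a horizon $T$, set $N^T_T=M'_T$ and
$$
N^T_t(h)=\max\Big\{M'_t(h),\ \max_w\int N^T_{t+1}(h,w,z)\,\d z\Big\},\qquad t<T .
$$
Consider the null distribution that always writes a maximizing token. Let $\tau$ be the first time at which $N_t^T=M'_t$. Backward induction gives $N^T_0=\E[M'_\tau]\le1$, and so $N_0^T=1$.

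As $T\to\infty$, $N^T_t$ increases to a limit $N_t\ge M'_t$. By monotone convergence, $\int N_{t+1}(h,w,z)\,\d z\le N_t(h)$ for all $w$. In particular, $N_t$ is finite almost everywhere. With $0/0=1$, the ratios $E'_{t,w}=N_t(H_{t-1},w,\zeta_t)/N_{t-1}(H_{t-1})$ represent $N$ in the form \eqref{eq:product} almost everywhere.

\emph{Step 2: Local designs.}
Consider an online design whose e-process has the form \eqref{eq:product}. Fix a string $x$ of length $t-1$. Fix also NTP vectors at the proper prefixes of $x$ such that $L(x)>0$. These data define a one-token design, which we call the \emph{local design at $x$}.

Its key is $(\zeta_1,\dots,\zeta_t)$, with its conditional law given that the text begins with $x$. Its e-value is $\bE_t$, whose means are at most $1$ because $\zeta_t$ is still uniform and independent of the earlier keys. Its scheme at $\bP$ is the rule that $S$ uses after $x$ when $\bP_x=\bP$. Since $S$ is online, the law of the key does not depend on $\bP_x$. Since $S$ is unbiased for every model, the local scheme is unbiased for every $\bP$. If $V_x$ denotes the local profile, then
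\begin{equation}\label{eq:sum}
g_t(L)=\sum_{|x|<t,\ L(x)>0}L(x)\,V_x(\bP_x).
\end{equation}
The function $V_x$ depends on $L$ only through the NTP vectors at the proper prefixes of $x$.

\emph{Step 3: If $M$ is a regular product and all local designs of $(S,M)$ are admissible, then (a) and (b) hold.}
Take any online design $(S',M')$, and let $N\ge M'$ be as in Step 1. Let $V'_x$ be the local profiles of $(S',N)$, and put $d_x=V'_x-V_x$. This function takes values in $[-\infty,\infty)$. By \eqref{eq:sum},
\begin{equation}\label{eq:diff}
g'_t(L)-g_t(L)\le\sum_{|x|<t,\ L(x)>0}L(x)\,d_x(\bP_x).
\end{equation}
By local admissibility, either $d_x\equiv0$ or $d_x(\bP)<0$ for some $\bP$. In both cases there is a $\bP$ with $d_x(\bP)\le0$. Choosing such a vector at every $x$ of positive probability, in order of length, gives a model that satisfies (b).

For (a), suppose that $g'_T\ge g_T$ for all models. We claim that $d_x\equiv0$ whenever $|x|<T$, for every choice of the vectors at the proper prefixes with $L(x)>0$. Otherwise, take a counterexample with $|x|$ minimal, and keep its vectors at the proper prefixes of $x$. These prefixes contribute $0$ to \eqref{eq:diff} by minimality. Choose $\bP_x$ with $d_x(\bP_x)<0$. At every other string $y$ of positive probability, in order of length, choose $\bP_y$ with $d_y(\bP_y)\le0$. The right side of \eqref{eq:diff} is then negative for $t=T$, a contradiction. The claim and \eqref{eq:diff} give $g'_T\le g_T$ for all models, which proves (a). Admissibility follows from (a).

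\emph{Step 4: Proof of (i).}
We define $S$ recursively. Suppose that it is defined up to time $t-1$, and let $x$ be a string of length $t-1$ with $L(x)>0$. The conditional law of the keys given $x$ is then determined, and it has a bounded density. Under this law $\bE_t$ is a regular e-value. It satisfies \eqref{eq:balance} with $\br_t$, which is a positive constant vector once $x$ is fixed. After $x$, let $S$ apply a transport scheme for this e-value at $\bP_x$.

This rule is online. It is unbiased, since the conditional distribution of $W_t$ given $x$ is $\bP_x$. All local designs are balanced, and hence admissible by Theorem \ref{th:class}. Step 3 now applies.

\emph{Step 5: Proof of (ii).}
Let $(S,M)$ be admissible, and let $N\ge M$ be as in Step 1. The design $(S,N)$ dominates $(S,M)$, so their e-powers agree on deterministic models. Hence $N=M$ almost everywhere, and $M$ has the form \eqref{eq:product}.

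For almost every history $h$ of length $t-1$, the vector $\bE_t(h,\cdot)$ is a regular e-value, by Fubini's theorem. Its function $\Phi_{t,h}(\br)$ is measurable in $h$ and continuous in $\br$ on a compact metric space. It therefore has a measurable maximizer $\br_t(h)$ \citep[Theorem 18.19]{aliprantis2006}. Rebalance each factor by \eqref{eq:rebalance}, with constants $c_{t,w}(h)\le1$, and set the factor to $1$ on the exceptional histories. The result is a product of sequential e-values. Under $S$ and any model, its e-power at time $t$ exceeds $g_t(L)$ by
\begin{equation}\label{eq:onlinegain}
\sum_{s=1}^t\E\big[-\Phi_{s,H_{s-1}}(\br_s)-\log c_{s,W_s}\big].
\end{equation}
Both terms inside each expectation are nonnegative. By admissibility, \eqref{eq:onlinegain} vanishes for all deterministic models. Thus $\Phi_{t,h}(\br_t)=0$ and $c_{t,w}=1$ almost everywhere. By \eqref{eq:jensen}, this is \eqref{eq:onlinebalance}.

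\emph{Step 6: Proof of (iii) and (iv).}
For symmetric factors we may take $\br_t$ uniform in Step 5, which proves necessity in (iii). Conversely, if $\sum_wE_{t,w}=K$, then all the conditional means equal $1$, and (i) applies.

In (iv), every local design has profile $V_D$. If $D$ is admissible, Step 3 applies. If it is not, some design $D'$ strictly dominates it. The law of the e-value of $D'$ can be realized with a uniform key and used with a transport scheme. By \eqref{eq:sum}, repeating this design dominates $(S,M)$, strictly at $t=1$ for some model.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:schemes}]
By Theorem \ref{th:class}, the scheme of an admissible regular design is a transport scheme. We first record a consequence of this property.

Fix tokens $v\ne w$. Suppose that there is a standard uniform variable $T_{vw}$, a function of the key, such that at $\bP=p\be_v+(1-p)\be_w$ the scheme outputs $v$ exactly when $T_{vw}<p$, up to null sets. For a transport scheme, Lemma \ref{lem:ot}(ii) gives for each rational $p\in(0,1)$ a constant $d(p)$ such that, almost surely,
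$$
X_v-X_w\ge d(p)\ \text{ on }\{T_{vw}<p\},\qquad X_v-X_w\le d(p)\ \text{ on }\{T_{vw}>p\}.
$$
For $p<p'$, the event $\{p<T_{vw}<p'\}$ has positive probability, so $d(p')\le d(p)$. Thus $X_v-X_w$ lies between the one-sided limits of the decreasing function $d$ at $T_{vw}$. There are only countably many jumps. Consequently,
\begin{equation}\label{eq:monotone}
X_v-X_w\text{ is almost surely a decreasing function of }T_{vw}.
\end{equation}

(i) For the Gumbel-max scheme, $T_{vw}=1/(1+\exp(G_v-G_w))$. If the design is admissible, \eqref{eq:monotone} gives $X_v-X_w=\psi_{vw}(G_v-G_w)$ for increasing functions $\psi_{vw}$. We take them right-continuous. For distinct tokens $v,w,z$, the pair $(G_v-G_w,G_w-G_z)$ has a positive density. Hence
$$
\psi_{vw}(a)+\psi_{wz}(b)=\psi_{vz}(a+b)
$$
for almost all $(a,b)$, and then for all $(a,b)$ by right-continuity. Setting $a=0$ and $b=0$ in turn shows that the three functions differ by constants and that $\psi_{vz}-\psi_{vz}(0)$ is additive. A monotone additive function is linear, so the three functions are affine with a common slope.

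Any two pairs of tokens are connected by a chain of triples. The slope $\theta\ge0$ is therefore the same for all pairs, and $X_v-X_w-\theta(G_v-G_w)$ is constant. The constant is $0$, because $\E[X_v]=\E[X_w]$ by symmetry. Together with $\sum_wE_w=K$ from Theorem \ref{th:class}(iii), this gives \eqref{eq:softmax}.

Conversely, \eqref{eq:softmax} is regular and has sum $K$. The Gumbel-max token maximizes $X_w+\theta\log P_w$ over the support of $\bP$. The design is therefore balanced by Lemma \ref{lem:ot}(ii), and hence admissible.

(ii) The constant e-value $1$ is balanced with any scheme, so it is admissible. For the converse, we first show that all differences $X_v-X_w$ are almost surely constant.

For the inverse transform scheme, $T_{vw}=U$ if $v$ precedes $w$ in the ordering, and $T_{vw}=1-U$ otherwise. By \eqref{eq:monotone}, $X_v-X_w=\varphi_{vw}(T_{vw})$ with $\varphi_{vw}$ decreasing. Take a third token $z$. The relative orders $(v,w,z)$ and $(w,v,z)$ both have positive probability and are independent of $U$. They give, respectively,
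$$
\varphi_{vw}+\varphi_{wz}=\varphi_{vz}\quad\text{and}\quad\varphi_{wv}+\varphi_{vz}=\varphi_{wz}
$$
almost everywhere on $(0,1)$. Adding the two identities yields $\varphi_{vw}+\varphi_{wv}=0$ almost everywhere. Both functions are decreasing, so both are almost everywhere constant.

For the tournament scheme, take $\bP$ uniform. Given the key, each token is output with positive probability, since all the candidates may equal it. By Lemma \ref{lem:ot}(ii), the variables $X_w+u_w$ then coincide almost surely.

In both cases, $X_w-\E[X_w]$ does not depend on $w$. The profile is therefore $\sum_wP_w\E[X_w]\le0$, and the constant e-value dominates the design. Admissibility forces $\E[X_w]=0$. By Jensen's inequality, $E_w=1$ almost surely.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:pivot}]
(i) Given the history, the factors $f_t(1-U_{t,w})$, $w\in[K]$, are iid and hence symmetric. Their sum is almost surely constant only if $f_t=1$ almost everywhere. By assumption, this fails for some $t$ on a set of histories of positive measure. The process $\widetilde M$ is the rebalanced process in Step 5 of the proof of Theorem \ref{th:online}, with $\br_t$ uniform. Its gain \eqref{eq:onlinegain} is nonnegative for all models, and positive for some deterministic model.

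(ii) Write $X_w=\psi(G_w)$, where $\psi$ is finite, increasing and nonconstant. If $\bP$ is uniform on its support, then the Gumbel-max token maximizes $X_w$ over the support, and the scheme is optimal.

Now let $P_v>P_w>0$, put $c=\log(P_v/P_w)>0$, and suppose that the scheme is optimal at $\bP$. Given $(G_v,G_w)$, there is a positive probability that the output is $v$ or $w$. Lemma \ref{lem:ot}(ii) therefore gives a constant $d$ such that, for almost all $(a,b)$,
$$
\psi(b)\le\psi(a)+d\ \text{ if }b<a+c,\qquad\psi(b)\ge\psi(a)+d\ \text{ if }b>a+c .
$$
Letting $b\to a+c$ from both sides gives $\psi(a+c)=\psi(a)+d$ for almost all $a$. Hence $\psi(a+nc)=\psi(a)+nd$ for all integers $n$ and almost all $a$. Since $\psi$ is bounded above or below, $d=0$. A monotone function with this property is constant, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Let $\bP^*=(1-\delta,\delta,0,\dots,0)$. Put $E_w=\delta$ if $U_w<\delta$ and $E_w=1+\delta$ otherwise. This has mean $1$ and is a calibrator applied to $1-U_w$. At $\bP^*$, output token $2$ if $U_1<\delta$ and token $1$ otherwise. This rule is unbiased and has $\p(Y<\delta)=\delta^2$, so its e-power is the first bound.

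Every $\bP\in\Delta_K^\delta$ is majorized by $\bP^*$, and is thus a convex combination of permutations of $\bP^*$. The function $V_\bE$ is concave and permutation invariant. Hence $V_\bE(\bP)\ge V_\bE(\bP^*)$.

Under the Gumbel-max scheme at $\bP^*$, the pivot has density $\rho(y)=y^s+y^{1/s}$, where $s=\delta/(1-\delta)$ \citep[Section 3.2]{su2026}. The e-power of a function of $Y$ is at most $\int_0^1\rho\log\rho$. Let $\kappa(a)=a\log a-a+1$, and substitute $y=e^{-st}$ to get
$$
\frac1s\int_0^1\rho\log\rho=\int_0^\infty\kappa\big(e^{-s^2t}+e^{-t}\big)e^{-st}\,\d t .
$$
Since $0\le\kappa(a)\le(a-1)^2$, the integrand is at most $2e^{-2t}+2s^4t^2e^{-st}$. The second term has integral $4s\to0$. By the generalized dominated convergence theorem, the limit as $s\to0$ is
$$
\int_0^\infty\kappa(1+e^{-t})\,\d t=\int_0^1\frac{(1+z)\log(1+z)-z}{z}\,\d z=\frac{\pi^2}{12}+2\log2-2 .
$$
Finally, $s=(1+o(1))\delta$.
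\end{proof}

\newpage
\end{document}
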